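# Control, Prediction and the Edge of Chaos in a Noisy Chaotic Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much control a weak agent can exert over a noisy chaotic logistic map. The noise has size $\sigma\to0$, the agent's force has size $\delta=\sigma^{\alpha}$, and its measurements supply information at a given rate. For almost every chaotic parameter we prove three results. (i) The greatest complexity of the behavior which the agent can impose is given by an exact formula involving the pressure function of the map. Without measurements it is positive if and only if $\alpha<1/2$. (ii) Every measurement-free strategy which approaches this positive optimum holds the environment at the edge of chaos: its Lyapunov exponent approaches zero. (iii) The least long-range prediction error is of order $\sigma/\delta$ for $\alpha<1/2$, while for $\alpha>1/2$ no preset force improves on the unforced environment. The same formula solves a competition between two agents.

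## 1 Introduction

Since about 1990 chaotic systems have been steered in two ways: by feedback, which corrects the measured state [2,3], and by entrainment, which applies a force computed in advance from a model [4]. Over the same period it has often been proposed that driven and adaptive systems perform best at the edge of chaos [5,6]. The evidence is mostly numerical or of mean-field type, and for some tasks the proposal fails [7].

Hübler and Pines [1] joined these themes. Their agents model a noisy logistic map and entrain it to a goal dynamics in order to predict it. In their simulations control keeps the prediction error bounded, the agent with the more complex goal prevails, and competition drives the goals to the edge of chaos. They left open what happens when control and computation have a cost.

Here we limit the agent's force and its information, and optimize over all strategies. We measure an agent by:

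- its complexity (the growth rate of the number of different behaviors it can impose);
- the Lyapunov exponent of the environment under its control;
- its long-range prediction error.

One mechanism governs all three. A cloud of possible states of width $d$, centered on the critical point, is folded to width about $d^2+\sigma$. One passage can therefore shrink it by a factor $\sqrt\sigma$ at best. A force of size $\delta$ can bring the cloud back only after it has been stretched by about $1/\delta$. If $\delta\gg\sqrt\sigma$ there is contraction to spare, and the agent can spend it on complex behavior. The main work is to show that no other strategy does better.

Section 2 defines the model and proves the results for one agent. Section 3 adds a second agent. Section 4 compares the results with earlier work and states their limits.

## 2 Systems with a Single Agent

### 2.1 The Environment

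The substitution $x=p(y-\frac12)$ turns $y\mapsto py(1-y)$ into $f(x)=a-x^2$, with $a=p(p-2)/4$. We fix $0<a<2$ and study
$$x_{n+1}=f(x_n)+F_n+\sigma\xi_n,\qquad x_0=0,\qquad |F_n|\le\delta. \tag{1}$$
Other initial states are discussed in Sec. 2.4.3. The $\xi_n$ are independent and identically distributed on $[-1,1]$, with density at most $K$. Their law may depend on $\sigma$, but $K$ may not. We let $\sigma\to0$ with
$$\log\delta/\log\sigma\to\alpha\in(0,1),$$
and write $L=\log(1/\delta)$.

Let $c_j=f^j(0)$, $D_0=1$ and $D_j=\prod_{i=1}^j2|c_i|$. We assume throughout that $a$ is **chaotic**: the orbit $(c_j)$ is infinite, and
$$\lambda=\lim_{j\to\infty} j^{-1}\log D_j$$
exists and is positive. This holds for almost every $a$ without an attracting cycle [9,10], and these parameters have positive measure [8].

Such a map satisfies the Collet–Eckmann condition. We use four known facts.

**(F1)** The attractor $A\subset(-2,a]$ is a union of disjoint closed intervals $A_0\ni0,A_1,\dots,A_{q-1}$, the **bands**, with $f(A_i)=A_{i+1}$, indices taken modulo $q$. It has arbitrarily small trapping neighborhoods. Indeed, $A_0$ is the core of the last renormalization, and it lies in the interior of the restrictive interval because the critical orbit is infinite [11].

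**(F2)** Every nondegenerate interval $I\subset A$ satisfies $f^k(I)=A_0$ for some $k=O(\log(8/|I|))$. This is exponential shrinking of preimages combined with topological exactness [12].

**(F3)** For an invariant probability $\nu$ on $A$, let $h(\nu)$ be its entropy and $\chi(\nu)=\int\log|f'|\,d\nu$. Then $\inf_\nu\chi(\nu)>0$ [13]. Also $h(\nu)\le\chi(\nu)$, with equality exactly for the absolutely continuous invariant measure $\mu$. The map $f^q$ is exact (has trivial tail $\sigma$-algebra) for each $\mu_i=\mu(\,\cdot\mid A_i)$ [13,14].

**(F4)** Let $\nu$ be ergodic with $h(\nu)>0$, and let $\epsilon>0$. There are an integer $m$, a closed interval $Y\subset A_0$, and at least $e^{m(h(\nu)-\epsilon)}$ disjoint closed intervals $Y_i\subset Y$ with the following property. The map $f^m$ takes each $Y_i$ diffeomorphically onto $Y$, with $0<|(f^m)'|\le e^{m(\chi(\nu)+\epsilon)}$. This is Katok's horseshoe theorem for $f^q|A_0$, in the form given in [15]. By iteration, $m$ can be taken arbitrarily large.

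A **pseudo-orbit** is a sequence with $x_0\in A$ and $|x_{n+1}-f(x_n)|\le2\delta$. Every solution of (1) is one. By (F1), pseudo-orbits stay within $o(1)$ of $A$ for all time, and so remain in $[-2,2]$.

The **pressure** is
$$P(s)=\sup_\nu\,[h(\nu)-s\chi(\nu)],$$
where ergodic $\nu$ suffice. It is continuous and strictly decreasing. The value $P(0)>0$ is the topological entropy of $f|A$, and $P(1)=0$.

### 2.2 The Agent

#### 2.2.1 Goals, Information, and Complexity

We describe the behavior of the environment over $N$ steps by its **itinerary** $\omega=(\omega_1,\dots,\omega_N)$, where $\omega_n$ is the sign of $x_n$ and zero counts as positive.

A **strategy** consists of $M$ disjoint sets of itineraries, called **goals**, and a rule for each goal. The rule chooses $F_n$ measurably from $x_0,\dots,x_n$, and it **succeeds** if the itinerary falls in its goal. Probabilities of success refer to a goal drawn uniformly at random.

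The **complexity** of the strategy is $N^{-1}\log M$. It has **information rate** $R\ge0$ if each rule can produce at most $e^{RN}$ different force sequences, as in [19]. This covers any agent which learns about the noise through at most $e^{RN}$ possible strings of messages. For $R=0$ the force is preset.

Put
$$\kappa=\lambda\Big(\frac1{2\alpha}-1\Big),$$
and let $s_*\in(0,1]$ be the unique root of $P(s)=s\max(\kappa,0)$. Thus $s_*<1$ exactly when $\alpha<1/2$. Define the **capacity**
$$C(\alpha,R)=\min_{0\le s\le s_*}\,[P(s)+sR]. \tag{2}$$

**Theorem 1.** *Let $\epsilon>0$ and $C=C(\alpha,R)$. For all small $\sigma$ and all $N\ge N_0(\sigma)$:*

*(i) some strategy of information rate $R$ and complexity at least $C-\epsilon$ succeeds for every goal and every sequence $\xi_n\in[-1,1]$;*

*(ii) every strategy of information rate $R$ and complexity at least $C+\epsilon$ succeeds with probability at most $e^{-\epsilon N/2}$.*

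For $\alpha\ge1/2$ we have $C\le R$, so all control must be paid for with measurements. For $\alpha<1/2$ we have $C(\alpha,0)=s_*\kappa>0$. This tends to the topological entropy as $\alpha\to0$, and is asymptotic to $\lambda(1-2\alpha)$ as $\alpha\uparrow1/2$.

The Lyapunov exponent of the controlled environment is
$$\lambda_N=\frac1N\sum_{n=1}^N\log|f'(x_n)|.$$

**Theorem 2.** *Let $\alpha<1/2$ and $R=0$. For every $\eta>0$ there is $\epsilon>0$ such that, for small $\sigma$ and $N\ge N_0(\sigma)$, every strategy of information rate $R$ and complexity at least $C(\alpha,R)-\epsilon$ satisfies*
$$\Pr(\text{success and }|\lambda_N-R|>\eta)\le e^{-\epsilon N}.$$
*The same holds for any $\alpha$ and $R$ for which the minimum in (2) is attained at some $0<s<1$.*

Thus a reliable, nearly optimal agent without measurements must make the exponent nearly zero, however chaotic the unforced environment is.

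#### 2.2.2 Prediction

Now let the agent commit itself to an infinite force sequence $F$ and forecast every $x_n$ at time zero. Its best mean square error at time $n$ is $\operatorname{Var}x_n$. The optimal **prediction error** is
$$\mathcal E=\inf_F\ \liminf_{N\to\infty}\frac1N\sum_{n=1}^N\operatorname{Var}x_n .$$

**Theorem 3.** *(i) If $\alpha<1/2$, then $\mathcal E=\sigma^2\delta^{-2+o(1)}$. A periodic force keeps $x_n$ within $\sigma\delta^{-1-o(1)}$ of a periodic sequence, for all $n$ and all $\xi_n\in[-1,1]$.*

*(ii) If $\alpha>1/2$, then for every continuous $\phi$,*
$$\sup_F\ \limsup_{N\to\infty}\frac1N\sum_{n=1}^N\Big|\mathbb E\phi(x_n)-\int\phi\,d\mu_{n\bmod q}\Big|\longrightarrow0 .$$
*In particular $\mathcal E\to v$, where $v>0$ is the mean of the variances of $\mu_0,\dots,\mu_{q-1}$.*

The transition is abrupt. As $\alpha$ falls through $1/2$, the root mean square error drops from order one to about $\sqrt\sigma$.

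### 2.3 Passages through the Critical Point

An orbit which passes near $0$ follows the critical orbit for a while, whatever the agent does. This is the binding argument of [16], used for pseudo-orbits in [17].

Let $W=\sum_{i\ge0}1/D_i$. For small $t$, let $\ell(t)$ be the largest $\ell$ such that $4\ell WtD_{j-1}\le|c_j|$ for all $1\le j\le\ell$. Since $2|c_j|=D_j/D_{j-1}=e^{o(j)}$, as $t\to0$ we have
$$\ell(t)\sim\lambda^{-1}\log(1/t),\qquad D_{\ell(t)}=t^{-1+o(1)},\qquad \min_{1\le j\le\ell(t)}|c_j|=t^{o(1)}. \tag{3}$$

**Lemma 1.** *Suppose $|z_1-c_1|\le t$ and $|z_{j+1}-f(z_j)|\le t$ for all $j$. Then $|z_j-c_j|\le|c_j|/(2\ell)$ for $1\le j\le\ell=\ell(t)$. In this range $z_j$ has the sign of $c_j$, and any product of consecutive factors $2|z_j|$ is within a factor $2$ of the corresponding product of the $2|c_j|$.*

*Proof.* The differences $d_j=|z_j-c_j|$ satisfy $d_{j+1}\le(2|c_j|+d_j)d_j+t$. If the claim holds before time $j$, then
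$$d_j\le\Big(1+\frac1{4\ell}\Big)^{\ell}\,t\sum_{i=0}^{j-1}\frac{D_{j-1}}{D_i}\le2WtD_{j-1}\le\frac{|c_j|}{2\ell}.$$
The last assertion follows because $(1\pm\frac1{2\ell})^\ell\in[\frac12,2]$. ∎

### 2.4 Entrainment of the Environment

The agent uses orbits which leave the critical point and are aimed back at it by one small kick, in the manner of [18].

Fix an ergodic $\nu$ with $h=h(\nu)>0$ and $\chi=\chi(\nu)$. Fix a small $\epsilon>0$ and a horseshoe (F4) with $e^{m\epsilon}\ge6$. The sets $f^j(Y_i)$, $0\le j<m$, lie at a positive distance from $0$. Different $Y_i$ have different sign sequences over these $m$ steps, since $f^m$ is injective on the points with a given sign sequence.

Let $U=[a-\delta,a]\subset A$ and $\ell=\ell(\delta)$. By Lemma 1,
$$|f^\ell(U)|\ge\delta D_\ell/2=\delta^{o(1)}.$$
By (F2), $f^{\ell+k}(U)\supset Y$ for some $k=o(L)$, and $0\in f^{k_0}(Y)$ for some fixed $k_0$. Hence for any word $i_1,\dots,i_b$ there is a **loop**
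$$g_0=0,\quad g_1\in U,\quad g_{n+1}=f(g_n)\ \ (1\le n<T),\quad g_T=0,$$
which visits $Y_{i_1},\dots,Y_{i_b}$ at intervals of $m$ steps, starting at time $1+\ell+k$. Its length is
$$T=1+\ell+k+bm+k_0=(1+o(1))L/\lambda+bm.$$

The agent begins a loop with the kick $F_0=g_1-a$. Write $d_n=|x_n-g_n|$. If $d_0\le\sqrt\sigma$, then $d_1\le2\sigma$.

We give two ways of keeping $d_n\le\sqrt\sigma$ up to time $T$. With either one, the word can be read from the itinerary, and loops can be joined in any order. A goal then consists of the itineraries which spell a prescribed sequence of words.

#### 2.4.1 Loops without Measurements

Let $\alpha<1/2$ and $b=O(L)$, and apply no force after the kick. As long as $d_n\le\sqrt\sigma$,
$$d_{n+1}\le(2|g_n|+\sqrt\sigma)\,d_n+\sigma .$$
Let $G\ge1$ be the largest product of consecutive factors $2|g_n|+\sqrt\sigma$ with $1\le n<T$, the empty product included. By induction,
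$$d_n\le2T\sigma G\quad(1\le n\le T),\qquad\text{provided }2TG\le\sigma^{-1/2}. \tag{4}$$

In the first $\ell$ steps and in the horseshoe, $|g_n|\ge\delta^{o(1)}$. There the terms $\sqrt\sigma$ change a product only by a factor $1+o(1)$. By Lemma 1, any run of the first $\ell$ steps contributes at most $\delta^{-1-o(1)}$. Any run of horseshoe steps contributes $O(e^{bm(\chi+\epsilon)})$. The remaining steps contribute at most $5^{k+k_0}=\delta^{-o(1)}$. Thus
$$G\le\delta^{-1-o(1)}e^{bm(\chi+\epsilon)}.$$

Repeating one loop with $b=0$ proves the entrainment statement and the upper bound in Theorem 3(i).

Since $\sigma^{-1/2}=\delta^{-1-\kappa/\lambda+o(1)}$, the condition in (4) also holds for
$$b=\Big\lfloor\frac{(1-\epsilon)\kappa L}{\lambda m(\chi+\epsilon)}\Big\rfloor .$$
These loops give complexity at least $bm(h-\epsilon)/T$ per step. Letting $\sigma\to0$ and then $\epsilon\to0$, this tends to
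$$\frac{\kappa h}{\chi+\kappa}. \tag{5}$$

#### 2.4.2 Loops with Measurements

Let $\alpha$ be arbitrary, $b=\lceil L^2\rceil$ and $\zeta=\sqrt{\sigma\delta}$. Then $\sigma\ll\zeta\ll\min(\delta,\sqrt\sigma)$. Divide the times $1,\dots,T-1$ into stretches: the $b$ horseshoe passages of length $m$, and single steps.

At the last time $n$ of each stretch, round $g_{n+1}-f(x_n)$ to the nearest multiple of $\zeta$ and apply the result as the force. Then $d_{n+1}\le\zeta/2+\sigma\le\zeta$. So every stretch begins with error at most $\zeta$, and all errors and corrections after the kick are $O(\zeta)$.

For a single step there are at most $9$ possible corrections. For a horseshoe passage,
$$|g_{n+1}-f(x_n)|\le e^{m(\chi+\epsilon)}\zeta+O(\zeta^2+\sigma),$$
so there are at most $6e^{m(\chi+\epsilon)}\le e^{m(\chi+2\epsilon)}$. Only $O(L)=o(T)$ stretches are single steps. These loops therefore have information rate at most $\chi+2\epsilon+o(1)$ and complexity at least $h-\epsilon-o(1)$.

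#### 2.4.3 Mixing the Two Kinds of Loop

*Proof of Theorem 1(i).* Consider strategies made of successive loops followed by an idle period. Let $\Gamma(R)$ be the supremum of the complexities which they can guarantee at information rate $R$, for all small $\sigma$ and all large $N$. Sharing time between two such strategies shows that $\Gamma$ is concave. It is also nonnegative, nondecreasing and bounded.

First, $\Gamma(0)\ge P(s_*)$. This is trivial if $\kappa\le0$. If $\kappa>0$ and $0<s<s_*$, some ergodic $\nu$ has $h-s\chi>s\kappa$. Then (5) exceeds $s\kappa$, and we let $s\uparrow s_*$. This settles $R=0$.

Second, Sec. 2.4.2 gives $\Gamma(R')\ge h(\nu)$ whenever $\nu$ is ergodic and $R'>\chi(\nu)$.

For $R>0$, let $s\ge0$ be the slope of a supporting line of $\Gamma$ at $R$. The two bounds give
$$\Gamma(R)-sR=\sup_{R'\ge0}\,[\Gamma(R')-sR']\ge\max\big(P(s),P(s_*)\big).$$
With $s'=\min(s,s_*)$ we obtain $\Gamma(R)\ge P(s')+s'R\ge C(\alpha,R)$. ∎

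The choice $x_0=0$ saves only a one-time cost. From any known $x_0\in A$, (F2) supplies a kick which aims the orbit at $0$. Finitely many corrections as in Sec. 2.4.2 then bring it within $\sqrt\sigma$ of $0$. The impossibility results below hold for every $x_0\in A$, with the bands renumbered.

### 2.5 Limits on Control

For a **floor** $\theta>0$, define
$$J(x)=2\max(|x|,\theta),\qquad \tilde J(x)=J(x)\Big(\frac{J(x)}{2|x|}\Big)^{1/2},$$
$$\Lambda=\prod_{n=1}^NJ(x_n),\qquad\tilde\Lambda=\prod_{n=1}^N\tilde J(x_n).$$
Both $J$ and $\tilde J$ equal $|f'|$ for $|x|\ge\theta$. For solutions of (1), almost surely,
$$e^{N\lambda_N}=\Lambda^3/\tilde\Lambda^2\le\Lambda\le\tilde\Lambda. \tag{6}$$
Unless stated otherwise, the floor is $\theta=\sqrt\sigma/L$.

#### 2.5.1 Stretching Makes an Itinerary Unlikely

**Lemma 2.** *For any rule of information rate $R$ and any itinerary $\omega$,*
$$\mathbb E\big[\tilde\Lambda\,\mathbf 1_{\{\text{itinerary}=\omega\}}\big]\le Be^{RN},\qquad B=\frac{4K}{\sigma}\Big(1+\frac{4K}{L^2}\Big)^N .$$

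*Proof.* First take a preset force, with $F_N=0$. Let $\psi\le K/\sigma$ be the density of $\sigma\xi_n$, and let $u_1\le K/\sigma$ be the density of $x_1$. Put
$$u_{n+1}(y)=\int_{\omega_nx>0}u_n(x)\,\tilde J(x)\,\psi\big(y-f(x)-F_n\big)\,dx .$$
The expectation equals $\int u_{N+1}\le4\|u_{N+1}\|_\infty$.

On $|x|\ge\theta$, the substitution $z=f(x)$ bounds the integral by $\|u_n\|_\infty$. On $|x|<\theta$, we use $\int_0^\theta\tilde J=4\theta^2$ to bound it by $4K\theta^2\sigma^{-1}\|u_n\|_\infty$. This gives the bound $B$.

Under a general rule, each trajectory coincides with the trajectory of one of at most $e^{RN}$ preset forces, driven by the same noise. Sum over these forces. ∎

#### 2.5.2 The Balance of Entropy and Stretching

The next lemma applies to every probability law on pseudo-orbits. We write $H$ for Shannon entropy, and $\tau$ for an independent time uniform on $\{1,\dots,N\}$.

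**Lemma 3.** *Consider a sequence of random pseudo-orbits along which $\delta\to0$, $N/L\to\infty$, and the floor is $\theta=\delta^{\beta+o(1)}$ with $\beta\ge1/2$. There are a subsequence, a number $w\in[0,1]$ and an invariant probability $\nu$ on $A$ such that*
$$\limsup H(\omega)/N\le(1-w)h(\nu), \tag{7}$$
$$\liminf\mathbb E\log\Lambda/N\ge(1-w)\chi(\nu)-w\lambda(\beta-1). \tag{8}$$
*If $w=0$, the law of $x_\tau$ tends to $\nu$.*

*Proof.* **Marking the times.** Fix a small $r>0$, and take $\delta$ so small that $2\delta\le r^2$ and $\theta\le r$. Continue the pseudo-orbit beyond time $N$ by $f$, and scan $n=1,2,\dots$ in order.

If $n$ is not yet in a block and $|x_n|<r$, begin a **block**
$$\{n,\dots,n+\ell(t)\},\qquad t=x_n^2+2\delta.$$
Call the times outside all blocks **free**.

Mark a free time by its sign. Mark the first time of a block by $\oplus$ or $\ominus$, according to its sign, and the other times of the block by $*$. By Lemma 1, the later signs in a block are those of $c_1,c_2,\dots$. Hence the marks determine $\omega$.

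**Taking limits.** Consider the law of the sequence of points and marks seen from time $\tau$ onward. By a diagonal argument, pass to a subsequence along which it converges to a law $Q_r$, for each $r$ in a sequence tending to zero.

Each $Q_r$ is shift invariant, and its points form a true orbit in $A$. The law $\pi$ of the first point is $f$-invariant and does not depend on $r$. Let $Q$ be a limit of the $Q_r$ along a further sequence $r\to0$.

Blocks have length at least $\ell(2r^2)\to\infty$, so $\oplus$ and $\ominus$ have probability zero under $Q$. A free time is thus almost surely followed by a free time. By stationarity, almost surely either all times are free or all marks are $*$.

Let $w$ be the probability of the second case. Let $\nu$ be the law of the first point conditional on the first case, with $\nu=\mu$ if $w=1$. Then $\nu$ is invariant, and $\nu=\pi$ if $w=0$.

**Entropy.** Cut the marks into words of length $k$ and average over the $k$ offsets. Subadditivity and concavity of entropy give
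$$\frac{H(\omega)}N\le\frac1kH(\text{marks at }\tau,\dots,\tau+k-1)+\frac{k\log5}{N}.$$
Pass to $Q_r$ and then to $Q$. Since $0$ is not periodic, $\nu(\{0\})=0$, so in the free case the marks are the signs of the orbit. Therefore
$$\limsup\frac{H(\omega)}N\le\frac{\log2}k+\frac{1-w}k\,H_\nu(\text{first }k\text{ signs}).$$
Letting $k\to\infty$ gives (7).

**Stretching.** Consider a block starting at $n$. If $x_n^2\ge\delta$, then $|x_n|\ge\sqrt{t/3}$. Otherwise $2\delta\le t\le3\delta$, and $\theta=t^{\beta+o(1)}$. In both cases
$$\max(|x_n|,\theta)\ge t^{\beta+o(1)},$$
uniformly as $r,\delta\to0$. By Lemma 1 and (3), the sum of $\log J$ over the block is at least
$$\log\max(|x_n|,\theta)+\log D_{\ell(t)}\ \ge\ -\big(\lambda(\beta-1)+o(1)\big)\big(\ell(t)+1\big).$$

A block cut off at time $N$ has length $O(L)$ and contributes at least $\log\theta+\log\inf_jD_j=-O(L)$. This is negligible. At free times $|x_n|\ge r$, so $\log J=\log|f'|$ is bounded and continuous there. Hence
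$$\liminf\frac{\mathbb E\log\Lambda}{N}\ge\int_{\text{free}}\log|f'|\,dQ_r-\lambda(\beta-1)\,Q_r(\text{not free})-o_{r\to0}(1),$$
where the integrand and the events refer to the first coordinate.

Under every $Q_r$ the first point has the same law $\pi$, and $\log|f'|\in L^1(\pi)$ by (F3). The integrand is therefore uniformly integrable, and the integral tends to $(1-w)\chi(\nu)$. This proves (8). ∎

#### 2.5.3 Counting the Goals

For an itinerary $\omega$ realized by some pseudo-orbit, let $\Lambda_\omega>0$ be the infimum of $\Lambda$ over those pseudo-orbits. Put $Z_N(s)=\sum_\omega\Lambda_\omega^{-s}$.

**Lemma 4.** *For $0\le s\le s_*$,*
$$\limsup_{\sigma\to0}\ \limsup_{N\to\infty}N^{-1}\log Z_N(s)\le P(s).$$

*Proof.* Choose a sequence of pairs $(\sigma,N)$ which realizes the left side and has $N/L\to\infty$. Draw $\omega$ with probability $\Lambda_\omega^{-s}/Z_N(s)$, and assign to it a pseudo-orbit with that itinerary and $\Lambda\le2\Lambda_\omega$. Then
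$$\log Z_N(s)\le H(\omega)-s\,\mathbb E\log\Lambda+\log2 .$$
Apply Lemma 3 with $\beta=1/(2\alpha)$, so that $\lambda(\beta-1)=\kappa$. The limit is at most $(1-w)P(s)+ws\kappa$. Finally, $s\kappa\le P(s)$ for $s\le s_*$. ∎

*Proof of Theorem 1(ii).* Let $s$ attain the minimum in (2), and let $\gamma>0$. For small $\sigma$ and large $N$,
$$1\le B\le e^{\gamma N},\qquad e^{sRN}Z_N(s)\le e^{(C+\gamma)N}. \tag{9}$$
By Lemma 2, any one rule produces $\omega$ with probability at most
$$\min\big(1,Be^{RN}/\Lambda_\omega\big)\le Be^{sRN}\Lambda_\omega^{-s}.$$
Each $\omega$ belongs to at most one goal. The probability of success is therefore at most
$$M^{-1}Be^{sRN}Z_N(s)\le M^{-1}e^{(C+2\gamma)N}.$$
Take $\gamma=\epsilon/4$. ∎

### 2.6 Optimal Control at the Edge of Chaos

Too much stretching makes a goal unreliable, and too little leaves too few goals.

*Proof of Theorem 2.* Let $s\in(0,1)$ attain the minimum in (2). For $R=0$ and $\alpha<1/2$, this is $s=s_*$. Put $\eta'=\eta/5$ and $\epsilon=\min(s,1-s)\eta'/5$, and use (9) with $\gamma=\epsilon$.

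By Lemma 2, the probability that a rule produces $\omega$ with $\tilde\Lambda\ge e^{(R+\eta')N}$ is at most
$$\frac{Be^{RN}}{\max(\Lambda_\omega,e^{(R+\eta')N})}\le Be^{sRN}\Lambda_\omega^{-s}\,e^{-(1-s)\eta'N}.$$
Summing as before and using $M\ge e^{(C-\epsilon)N}$, we get
$$\Pr\big(\text{success},\ \tilde\Lambda\ge e^{(R+\eta')N}\big)\le e^{(3\epsilon-(1-s)\eta')N}\le e^{-2\epsilon N}.$$

On the other side, at most $e^{s(R-\eta')N}Z_N(s)$ itineraries have $\Lambda_\omega\le e^{(R-\eta')N}$. Each contributes at most $1/M$ to the probability of success. Thus
$$\Pr\big(\text{success},\ \Lambda\le e^{(R-\eta')N}\big)\le e^{(2\epsilon-s\eta')N}\le e^{-2\epsilon N}.$$

For a successful trajectory outside these two events, (6) gives $R-5\eta'\le\lambda_N\le R+\eta'$. ∎

### 2.7 Limits on Prediction

For a preset force, Jensen's inequality and Lemma 2 give $\mathbb E\log(\Pr(\omega)\Lambda)\le\log B$. Hence, when $\sigma\to0$ and $N/L\to\infty$,
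$$H(\omega)\ge\mathbb E\log\Lambda-o(N). \tag{10}$$

**Lemma 5.** *Consider a sequence of preset forces with $\sigma\to0$ and $N/L\to\infty$. Suppose (10) holds for a floor $\delta^{\beta+o(1)}$ with $1/2\le\beta<1$. Then for every continuous $\phi$,*
$$\frac1N\sum_{n=1}^N\Big|\mathbb E\phi(x_n)-\int\phi\,d\mu_{n\bmod q}\Big|\to0. \tag{11}$$
*In particular, taking $\phi=x$ and $\phi=x^2$, the mean of $\operatorname{Var}x_n$ tends to $v$.*

*Proof.* It suffices to prove (11) along some subsequence of any given subsequence. Lemma 3 and (10) give
$$(1-w)h(\nu)\ge(1-w)\chi(\nu)+w\lambda(1-\beta).$$
By (F3), $w=0$ and $\nu=\mu$. So the law of $x_\tau$ tends to $\mu$, and $H(\omega)/N\to h(\mu)$.

Let $\bar\phi$ be a continuous function equal to $\phi-\int\phi\,d\mu_i$ near each $A_i$. Let $S_n=\pm1$ be the sign of the number $\mathbb E\bar\phi(x_n)$. The left side of (11) is $\mathbb E[S_\tau\bar\phi(x_\tau)]$. Pass to a limit $(S,X)$ in law of $(S_\tau,x_\tau)$. Then $X$ has law $\mu$.

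Write $\omega_i^j=(\omega_i,\dots,\omega_j)$, and fix $k\le j$. Conditioning also on $\tau$ and on later signs can only lower entropy. With the chain rule, this gives
$$H\big(\omega_\tau^{\tau+k-1}\mid\omega_{\tau+k}^{\tau+j},S_\tau\big)\ge\frac1N\sum_{n=1}^{N-j}\ \sum_{i=n}^{n+k-1}H\big(\omega_i\mid\omega_{i+1}^N\big)=\frac kNH(\omega)-o(1).$$

Let $\Omega_i$ be the sign of $f^i(X)$. Since $\mu$ has no atoms, the finite words above converge in law, jointly with $S_\tau$. By (F2), the full sign sequence determines $\mu$-almost every point. Passing to the limit and then letting $j\to\infty$, we find
$$H\big(\Omega_0^{k-1}\mid f^kX,S\big)\ge kh(\mu)=H\big(\Omega_0^{k-1}\mid f^kX\big).$$

Thus, given $f^kX$, the variable $S$ is independent of $\Omega_0^{k-1}$, and hence of $X$. It follows that $\mathbb E[S\mid X]=\mathbb E[S\mid f^kX]$ for every $k$. By exactness this function is constant on each band. Therefore $\mathbb E[S\bar\phi(X)]=0$. ∎

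*Proof of Theorem 3(ii).* Here the standard floor has $\beta=1/(2\alpha)<1$. If the assertion failed, we could choose forces and horizons with $N/L\to\infty$ which violate (11). This contradicts (10) and Lemma 5. ∎

*Proof of the lower bound in Theorem 3(i).* Suppose it fails. Then there are $0<\gamma<1$ and a sequence $\sigma\to0$, with preset forces and horizons $N\ge1/\delta$, such that
$$\frac1N\sum_{n=1}^N\operatorname{Var}x_n\le\sigma^2\delta^{-2+\gamma}. \tag{12}$$

Let $\ell=\ell(3\delta)$, and condition on all noise variables except $\xi_n$. If $|x_n|\le\sqrt\delta$, Lemma 1 shows that $\xi_n\mapsto x_{n+\ell+1}$ is monotone on $[-1,1]$, with derivative at least $\sigma D_\ell/2$ in modulus. Since $\operatorname{Var}\xi_n\ge1/(12K^2)$,
$$\operatorname{Var}x_{n+\ell+1}\ge\frac{\sigma^2D_\ell^2}{48K^2}\,\Pr\big(|x_n|\le\sqrt\delta\big).$$

By (3) and (12), the expected number of times $n\le N$ with $|x_n|\le\sqrt\delta$ is at most $N\delta^{\gamma-o(1)}+\ell+1=o(N/L)$. Raising the floor from $\sqrt\sigma/L$ to $\sqrt\delta$ changes $\log\Lambda$ by $O(L)$ for each such time. So (10) also holds with the floor $\sqrt\delta$.

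Lemma 5, with $\beta=1/2$, now shows that the left side of (12) tends to $v>0$. The right side tends to zero, a contradiction. ∎

## 3 Systems with Two Agents

Let a **rival** add a force $F_n'$ with $|F_n'|\le\rho$ to (1). It may know the goal, the rule and the state of the first agent, whom we call the **leader**. Suppose that
$$\sigma'=\sigma+\rho\to0,\qquad\log\delta/\log\sigma'\to\alpha\in(0,1).$$

**Corollary.** *With $\sigma'$ in place of $\sigma$, Theorem 1(i) and the entrainment statement of Theorem 3(i) hold against every rival. Against the rival whose forces are independent and uniform on $[-\rho,\rho]$, Theorems 1–3 hold in full. The leader's capacity against the best rival is therefore $C(\alpha,R)$.*

*Proof.* Section 2.4 allows arbitrary disturbances of size at most $\sigma'$. For the random rival, the variables $(F'_n+\sigma\xi_n)/\sigma'$ are independent and identically distributed on $[-1,1]$. Their density is at most
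$$\min\big(\sigma'/2\rho,\ K\sigma'/\sigma\big)\le2K,$$
so the theorems apply. ∎

Leadership without measurements thus requires a very large advantage in strength. If $\sigma+\rho\le\delta^{2+\epsilon}$, a fully informed rival cannot break the entrainment. A rival of strength $\rho=\delta^{2-\epsilon}$, with $0<\epsilon<1$, destroys it by acting at random.

## 4 Summary

For almost every chaotic logistic map, formula (2) gives the trade between force, noise, information and the complexity of controlled behavior. Entrainment becomes possible when the force exceeds the square root of the noise. Above that threshold, the most complex reliable behavior can be imposed only near zero Lyapunov exponent.

It was known that periodic forcing can stabilize cycles of such maps [4,20], and that feedback can prescribe symbolic dynamics [3]. The square in $\sigma\approx\delta^2$ is akin to the scaling of periodic windows [21]. The capacity of the channel from actions to observations has been proposed as a measure of an agent's power under the name empowerment [22].

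Two bodies of rigorous work are closest to ours. The first bounds the information needed for control. Touchette and Lloyd [23] bound what feedback can add to open-loop control. Data-rate theorems [19,24,25] bound the information needed for stabilization in terms of volume growth, and Kawan [25] relates it to pressure on hyperbolic sets. Lemma 2 is a volume argument of that kind. What is new here is the exact contribution of the critical point, which enters (2) through $s_*$ and allows control with no information at all.

The second is the theory of stochastic stability. Shen [17] proves convergence of invariant densities, under a weaker hypothesis on the map, for independent perturbations whose spread is comparable to their size. Theorem 3(ii) gives weak convergence, but permits an arbitrary time-dependent bias almost as large as $\sqrt\sigma$. Theorem 3(i) shows that this exponent is sharp. Identifying $\mu$ through an entropy inequality follows Cowieson and Young [26]. The independence step in Lemma 5 is a form of Berg's argument [27], and Lemma 4 follows Misiurewicz's proof of the variational principle [28].

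The results have definite limits. They are sharp at the level of exponents, and Theorem 3 does not cover $\alpha=1/2$. The parameter is fixed and known to the agent. The constructions tolerate drift and model error of the size of the noise, but we do not analyze how a model is learned. Finally, the edge of chaos here means a vanishing Lyapunov exponent of the controlled environment, whereas in [1] it is a parameter value of the goal map. We prove that every optimal agent is at the edge in the former sense. Whether the trial-and-error rule of [1] finds such an optimum remains open.
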